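\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bm}{\mathbf{m}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Smooth dimension-free Lancaster-Sarmanov random fields with decaying correlation are Gaussian or Chi-Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lancaster-Sarmanov class is defined by a diagonal expansion of the bivariate densities. The marginal density and the orthonormal basis are arbitrary, and nothing is prescribed about three or more points. We consider members of this class that are dimension-free, that is, restrictions of strictly homogeneous and isotropic fields of every higher dimension. The correlation function is assumed to be infinitely differentiable and to vanish at infinity, at any rate, so that long-range dependence is allowed. It is proved that such a field is Gaussian, or an affine function of a finite sum of squares of independent, identically distributed Gaussian fields. The identification holds for all finite-dimensional distributions. In particular, under these assumptions, pairwise Gaussianity implies joint Gaussianity. For the same correlation functions, we deduce a necessary and sufficient condition for a Lancaster-Sarmanov bivariate model to be realizable in every dimension. An example shows that the identification can fail for fields that are not dimension-free.
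\end{abstract}

\section{Introduction}

Diagonal expansions of bivariate densities, which go back to Lancaster (1958) and Sarmanov (1963), are a main tool for carrying the theory of long-range dependence (LRD) beyond Gaussian models (see Berman, 1984; Leonenko, 1999). They define the Lancaster-Sarmanov class of random fields. Angulo and Ruiz-Medina (2022) work in this class to bound the decay of mutual information at large distances, with a view to the structural complexity of excursion sets.

Two basic questions arise. The first is which models the class contains. The definition admits any marginal density and any basis, but the standard constructions are the Gaussian and Chi-Square fields. The second is whether the expansion, which concerns two points, controls the joint behavior at many points, on which the geometry of excursion sets depends. For instance, Leonenko et al.\ (2017) prove a reduction principle for all Gamma-correlated LRD fields, but identify the limit laws only for fields given as sums of squares of Gaussian fields.

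We answer both questions for fields that extend, with strict homogeneity and isotropy, to every dimension, and whose correlation function $\gamma$ is infinitely differentiable and vanishes at infinity. Theorem \ref{th1} shows that such a Lancaster-Sarmanov field, once standardized, is either Gaussian or has the law of
$$\pm(2n)^{-1/2}\,(Y_1^2+\dots+Y_n^2-n),$$
where the $Y_i$ are independent centered Gaussian fields with covariance $\sqrt\gamma$. Thus the two-point expansion determines the whole law. No regularity of the density or of the basis is assumed, and a single correlation function is involved, for example the LRD Cauchy function $(1+r^2)^{-\varrho/2}$.

The closest earlier results are of three kinds. Schoenberg (1938) described the isotropic correlation functions that are valid in every dimension, which is a second-order statement. Mazet (1997) classified the one-dimensional diffusions whose eigenfunctions are polynomials; here, both the diffusion property and the polynomial form are conclusions. Newman (2026a, 2026b) studies when pairs determine the law of an exchangeable sequence, and derives joint Gaussianity from Gaussian pairs when the directing measure is infinitely divisible. The general problem of realizing prescribed two-point characteristics by a random field is discussed by Matheron (1989) and Emery and Lantu\'ejoul (2026).

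The proof adapts several known ideas. We use the averaged Laplacian of L\'evy (1951). The semigroup structure of the expansion makes a monotone transform of the field behave as a distance function, whose Hessian is studied through the Riccati equation, as in the theory of isoparametric hypersurfaces (Segre, 1938). The law is disintegrated along gradient lines, in the spirit of needle decompositions (Klartag, 2017). The last step is a Stein-type integration by parts (see Nourdin and Peccati, 2012). These tools are linked to the bivariate distributions by an exact identity for the limiting characteristic polynomial of the Hessian (Lemma \ref{lem:Z}).

Section \ref{sec:prel} gives the definitions and the differential calculus. In Section \ref{sec:biv} the main theorem is stated and the bivariate distributions are determined. Section \ref{sec:full} identifies all finite-dimensional distributions. The realizability criterion and examples appear in Section \ref{sec:real}, and Section \ref{sec:concl} contains closing comments.

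\section{Preliminaries}\label{sec:prel}

\subsection{Dimension-free Lancaster-Sarmanov random fields}\label{sub:class}

Let $X=\{X(x),\ x\in\R^d\}$, $d\ge1$, have zero mean, unit variance, marginal law $\mu(du)=p(u)du$ and correlation function $\gamma(\|x-y\|)$. It is a \emph{Lancaster-Sarmanov} field if, for some orthonormal basis $\{e_k,\ k\geq0\}$ of $L^2(\mu)$ with $e_0\equiv1$, the pair $(X(x),X(y))$, $x\ne y$, has density
$$p(u)p(v)\sum_{k\geq0}\gamma^k(\|x-y\|)\,e_k(u)e_k(v).$$
We only use this in the form
\begin{equation}\label{LS}
E[e_j(X(x))\,e_k(X(y))]=\delta_{jk}\,\gamma^k(\|x-y\|).
\end{equation}
A field is called \emph{invariant} if its finite-dimensional distributions are unchanged by all motions (translations and orthogonal maps). Two assumptions are made.

\medskip
\noindent\textbf{Assumption I.} The function $r\mapsto\gamma(|r|)$ is $C^\infty$ on $\R$, and $\gamma(r)\to0$ as $r\to\infty$.

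\medskip
\noindent\textbf{Assumption II.} $X$ is \emph{dimension-free}: for every $N\geq d$, it has the law of the restriction to $\R^d$ of an invariant field on $\R^N$.

\medskip
Let $\Phi_\infty$ be the class of continuous isotropic correlation functions valid in every dimension. By Schoenberg (1938), these are the functions $\int_{[0,\infty)} e^{-\lambda r^2/2}\nu(d\lambda)$ with $\nu$ a probability measure. Assumption II alone allows many fields, such as every pointwise function of independent Gaussian fields with correlations in $\Phi_\infty$.

Let $\R^\infty=\bigcup_N\R^N$, with basis $\epsilon_1,\epsilon_2,\dots$. Its motions are those of the spaces $\R^N$, extended by the identity. The extensions in Assumption II all have marginal law $\mu$, so their finite-dimensional distributions converge along an ultrafilter. We may therefore take $X$ to be an invariant field on $\R^\infty$ satisfying (\ref{LS}). By Assumption I it has mean-square derivatives of all orders, and hence a version that is smooth on each $\R^N$.

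In particular $\gamma\in\Phi_\infty$, and $\nu$ has all moments. Rescale space so that $\nu$ has mean one, and let $\kappa$ be its variance. Then
$$\gamma(r)=e^{-\psi(r^2/2)},\qquad \psi(t)=t-\kappa t^2/2+O(t^3),$$
where $\psi$ is a smooth increasing bijection of $[0,\infty)$. Expanding $u=\sum_{k\ge1} c_ke_k(u)$ gives $\gamma=\sum c_k^2\gamma^k$, so we may take $e_1(u)=u$.

Let $(\cdot,\cdot)$ be the inner product of $L^2(\mu)$, and let $A$ be the self-adjoint operator with $Ae_k=ke_k$. Equation (\ref{LS}) reads
\begin{equation}\label{sg}
E[f(X(0))\,g(X(x))]=\big(f,e^{-\psi(\|x\|^2/2)A}g\big).
\end{equation}
Thus $e^{-tA}$ is a Markov semigroup. Also, $g(X(x))\to\int g\,d\mu$ weakly in $L^2$ as $\|x\|\to\infty$. Consequently,
\begin{equation}\label{indep}
X(0)\text{ is independent of the $\sigma$-field $\I$ of motion-invariant events.}
\end{equation}
This remains true if $X$ is a component of a larger invariant field.

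\subsection{Differential calculus on $\R^\infty$}

Motions act on the random variables defined on the path space. Write $T_z$ for translation by $z$, and $\partial_a$ for the generator of $t\mapsto T_{t\epsilon_a}$. Then $E[F\,\partial_aG]=-E[G\,\partial_aF]$. A field written without argument is evaluated at the origin.

A variable $F$ is \emph{supported} in a finite set $\Lambda\subset\mathbb N$ if it is unchanged by the orthogonal maps fixing $\epsilon_a$, $a\in\Lambda$. Indices outside $\Lambda$ are called \emph{fresh} for $F$. For example, $X(x)$ is supported in the set of non-zero coordinates of $x$, and $\partial_aF$ is supported in $\Lambda\cup\{a\}$. Let $\D$ be the algebra of finitely supported variables that lie, with all their derivatives, in every $L^q$, $q<\infty$.

Suppose that the integrable variables $F^{(a)}$, $a\notin\Lambda$, are supported in $\Lambda\cup\{a\}$ and are carried into each other by permutations of the indices outside $\Lambda$. They are exchangeable, so
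$$\Av_aF^{(a)}:=\lim_{N\to\infty}\frac1N\sum_{a\leq N,\ a\notin\Lambda}F^{(a)}$$
exists almost surely and in each $L^q$, $q<\infty$, containing them (see Kallenberg, 2005). An orthogonal map fixing $\epsilon_a$, $a\in\Lambda$, changes only finitely many terms. Hence the limit is supported in $\Lambda$, and it is the conditional expectation of $F^{(a)}$ given all variables supported in $\Lambda$.

The following rules result. Averaging preserves expectations, and factors for which $a$ is fresh can be taken out. On $\D$ it commutes with translations and derivatives. Several indices can be averaged simultaneously or in any order, and terms with coinciding indices do not contribute.

A family $\bu=(u_a)$ of this kind in $\D$ is called a \emph{vector}. Put
$$\langle\bu,\bu'\rangle=\Av_au_au'_a,\quad |\bu|^2=\langle\bu,\bu\rangle,\quad \nabla F=(\partial_aF)_a,\quad \Delta F=\Av_a\partial_a^2F.$$
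If $|\bu|=0$ almost surely, then $u_a=0$ for every fresh $a$. A Hessian $H=(\partial_a\partial_bF)$ acts on vectors by $(H\bu)_a=\Av_bH_{ab}u_b$, for fresh $a$. Products and traces are likewise defined with averages in place of sums.

The matrices $H_N=N^{-1}(H_{ab})_{a,b\leq N}$ satisfy $\tr H_N^k\to\tr H^k$. Suppose that $\tr H^k=\sum_j\lambda_j^k$ for all $k\geq4$, with $\lambda_j$ real. Then the measures $\sum\lambda^4\delta_\lambda$, summed over the eigenvalues of $H_N$, converge to $\sum_j\lambda_j^4\delta_{\lambda_j}$. These eigenvalues can therefore accumulate only on $\Sigma=\{0\}\cup\{\lambda_j\}$. For a polynomial $q$, the form $\langle\bu,q(H)\bu\rangle$ is the limit of the normalized quadratic forms of $q(H_N)$, so
\begin{equation}\label{spec}
|\bu|^2\inf_\Sigma q\leq\langle\bu,q(H)\bu\rangle\leq|\bu|^2\sup_\Sigma q .
\end{equation}

\begin{lemma}\label{lem:mom}
The variable $g(X)$ has $L^2$ derivatives of all orders if and only if $g\in D(A^\infty)$. If in addition $g\in L^q(\mu)$ for all $q<\infty$, then $g(X)\in\D$.
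\end{lemma}

\begin{proof}
By (\ref{sg}), the spectral moment of order $2n$ of $g(X)$ along an axis is $(2n-1)!!\sum_k(g,e_k)^2\int\lambda^n\nu^{*k}(d\lambda)$. The integral lies between $k^n$ and $C_nk^n$, which proves the first claim.

For the second, fix $N$ and a derivative $\partial^\alpha$ in the first $N$ coordinates. Take a Schwartz kernel on $\R^N$ whose Fourier transform equals one near zero. Let $F_j$ be the mollification of $g(X)$ by this kernel at scale $2^{-j}$. The $L^{2q}$ norm of $\partial^\alpha(F_{j+1}-F_j)$ is $O(2^{j|\alpha|})$, and its $L^2$ norm is $O(2^{-jl})$ for every $l$. By H\"older's inequality, the $L^q$ norms are summable.
\end{proof}

Differentiating (\ref{sg}) twice in each of $n$ distinct coordinates gives, for $g\in D(A^\infty)$,
\begin{equation}\label{heat}
E[f(X)\,e^{t\Delta}g(X)]=(f,e^{-\psi(t)A}g)
\end{equation}
as formal power series in $t$.

\section{Methodology: determination of the bivariate distributions}\label{sec:biv}

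\begin{theorem}\label{th1}
Let $X$ be a standardized Lancaster-Sarmanov random field satisfying Assumptions I and II. Then either $X$ is Gaussian, or $\sqrt\gamma\in\Phi_\infty$ and, for some integer $n\geq1$ and a fixed sign, $X$ has the finite-dimensional distributions of
$$\pm\frac1{\sqrt{2n}}\sum_{i=1}^n\big(Y_i^2(x)-1\big),$$
where $Y_1,\dots,Y_n$ are independent centered Gaussian fields with covariance $\sqrt{\gamma(\|x-y\|)}$.
\end{theorem}

\begin{remark}
By Mehler's formula, Gaussian pairs satisfy (\ref{LS}). Hence, under Assumptions I and II, a field with Gaussian bivariate distributions is Gaussian.
\end{remark}

The proof occupies this section and the next. The hypotheses of Theorem \ref{th1} are in force throughout both.

\subsection{The underlying diffusion}

\begin{lemma}\label{lem:eik}
Given $X$, the derivative $\partial_1X$ is centered Gaussian. If $\sigma^2(X)$ denotes its conditional variance, then $|\nabla X|^2=\sigma^2(X)$.
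\end{lemma}

\begin{proof}
Let $\varphi_u$ be the conditional characteristic function of $\partial_1X$ given $X=u$. Consider the contractions
$$C_{t,\xi}f=e^{-\ii\xi u/\sqrt{2t}}\,e^{-tA}\big(e^{\ii\xi u/\sqrt{2t}}f\big)$$
of $L^2(\mu)$. If $\psi(r^2/2)=t$, then $r\sim\sqrt{2t}$ as $t\to0$, and
$$C_{t,\xi}f(X)=E\big[e^{\ii\xi(X(r\epsilon_1)-X)/\sqrt{2t}}f(X(r\epsilon_1))\,\big|\,X\big].$$
So $C_{t,\xi}$ converges strongly to multiplication by $\varphi_u(\xi)$. Since $C_{t,\xi}^k=C_{kt,\xi\sqrt k}$, we get $\varphi_u(\xi)=\varphi_u(\xi/\sqrt k)^k$ for all $k$. The conditional law is symmetric with finite variance, so it is Gaussian by the central limit theorem.

On each event $\{\sigma^2(X)\le R\}$, rotation invariance now gives
$$E[|\nabla X|^4\mid X]=E[(\partial_1X)^2(\partial_2X)^2\mid X]=\tfrac13E[(\partial_1X)^4\mid X]=\sigma^4(X).$$
As $E[|\nabla X|^2\mid X]=\sigma^2(X)$, the conditional variance of $|\nabla X|^2$ vanishes.
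\end{proof}

Let $I$ be the interior of the convex hull of the support of $\mu$. The function $\rho(u)=\int_u^\infty v\,\mu(dv)$ is continuous and positive on $I$.

\begin{lemma}\label{lem:reg}
The functions $p$ and $\sigma^2$ have smooth positive versions on $I$, with $\sigma^2p=\rho$. Every $g\in D(A^\infty)$ has a smooth version on $I$, and
\begin{equation}\label{flux}
\rho(u)g'(u)=-\int_{-\infty}^uAg\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in D(A^\infty)$ and $\phi'\in C_c^\infty(\R)$, equation (\ref{heat}) gives
\begin{equation}\label{weak}
E[\partial_1g(X)\,\partial_1X\,\phi'(X)]=(Ag,\phi)=-\int\phi'(u)\int_{-\infty}^uAg\,d\mu\,du .
\end{equation}
With $g=e_1$ this yields $\sigma^2p=\rho$ almost everywhere. In particular, $\partial_1X\neq0$ almost surely.

Let $G(t)=X(t\epsilon_1)$, and let $F$ be the smooth version of $g(G(t))$. Almost surely, $F=g(G)$ for almost every $t$, and $G'(0)\ne0$. Near the point $G(0)$, the function $g$ then agrees almost everywhere with the smooth function $F\circ G^{-1}$. Hence $F'(0)=\theta(G(0))G'(0)$, where $\theta$ is the derivative of $g$ on the open set where $g$ has a smooth version. By (\ref{weak}), $\rho\theta$ equals the right side of (\ref{flux}) almost everywhere. So $\theta$ has a continuous version on $I$.

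Let $\tilde g$ be a primitive of $\theta$. By stationarity, $F-\tilde g(G)$ is constant on every interval during which $G$ stays in $I$. Since $\gamma\to0$, each $u\in I$ satisfies $G(0)<u<G(t)$ with positive probability for large $t$. Smooth paths map null sets to null sets, so $g-\tilde g$ is almost everywhere constant near $u$. Thus $g\in C^1(I)$ and (\ref{flux}) holds.

Now take $\eta\in C_c^\infty(0,\infty)$ with $\int\eta(t)e^{-t}dt=1$, and set
$$g=\int\eta(t)\,e^{-tA}(u1_{|u|\leq R})\,dt .$$
All the functions $A^kg$ are bounded. As $R\to\infty$ we have $Ag\to e_1$ in $L^2(\mu)$, so $g'\to1$ locally uniformly by (\ref{flux}). Lemma \ref{lem:mom} shows that $g^2$ and $gAg$ belong to $D(A^\infty)$. By (\ref{flux}),
$$\sigma^2g'^2=gAg-\tfrac12A(g^2)\in D(A^\infty)\subset C^1(I).$$
Hence $\sigma^2$ is continuous. At a zero $u_0$ it would be $O(|u-u_0|)$, contradicting the integrability of $p=\rho/\sigma^2$.

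Finally, suppose $\sigma^2\in C^k$. Then $\rho'=-u\rho/\sigma^2$ gives $\rho\in C^{k+1}$ and $p\in C^k$. Iterating (\ref{flux}) gives $D(A^\infty)\subset C^{k+2}$, and the last display gives $\sigma^2\in C^{k+1}$. Induction completes the proof.
\end{proof}

We pass to the coordinate $s=\int du/\sigma(u)$, which maps $I$ onto an open interval $U$. From now on, functions are written in this coordinate. Let $S=s(X)$, let $w$ be its density, and put $\beta=w'/w$. For $g\in D(A^\infty)$,
\begin{equation}\label{ode}
Ag=-g''-\beta g',\qquad w(s)g'(s)=-\int_{\inf U}^s(Ag)\,w .
\end{equation}
Integration by parts against the $e_k$ shows that $C_c^\infty(U)\subset D(A^\infty)$.

Let $\D_{\rm loc}$ consist of the $F$ such that $\chi(S)F\in\D$ for all $\chi\in C_c^\infty(U)$. The calculus extends to $\D_{\rm loc}$ by localization. By Lemmas \ref{lem:mom} and \ref{lem:eik}, smooth functions of $S$ belong to $\D_{\rm loc}$, and
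\begin{equation}\label{eik}
|\nabla S|^2=1.
\end{equation}

\subsection{The Jacobian along gradient lines}

Let $H$ be the Hessian of $S$, let $t_k=\tr H^k$, and put $VF=\langle\nabla S,\nabla F\rangle$. Differentiating (\ref{eik}) once and twice gives
\begin{equation}\label{ric}
H\nabla S=0,\qquad VH=-H^2,\qquad Vt_k=-k\,t_{k+1}\quad(k\geq1).
\end{equation}
Since $t_1=\Delta S$, integration by parts gives
\begin{equation}\label{ibp}
E\big[(V+t_1)(\chi(S)F)\big]=0,\qquad\chi\in C_c^\infty(U),\quad F\in\D_{\rm loc}.
\end{equation}

The polynomials $\det(1+zH_N)$ have real zeros. They are bounded in modulus by $\exp(|z\tr H_N|+|z|^2\tr H_N^2/2)$, and their Taylor coefficients converge. They therefore converge to an entire function $J$ with only real zeros, which satisfies
\begin{equation}\label{J}
|J(z)|\leq e^{|zt_1|+|z|^2t_2/2},\qquad \log J(z)=\sum_{k\geq1}(-1)^{k-1}\frac{t_kz^k}{k}\quad\text{near }0.
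\end{equation}
Geometrically, $J$ is the Jacobian of the displacement by $z$ along the gradient lines of $S$. Reading $w(S+z)$ as a Taylor series, define the formal series
$$Z(z)=\left(\frac{J(z)\,w(S)}{w(S+z)}\right)^{1/2}=\sum_{k\geq0}Z_k\frac{z^k}{k!},\qquad Z_0=1,\quad Z_k\in\D_{\rm loc}.$$

\begin{lemma}\label{lem:Z}
As formal series, $E[Z(z)Z(z')\mid S]=e^{-\kappa(z-z')^2/8}$.
\end{lemma}

\begin{proof}
Put $D=V+t_1/2$ and $D_0=\partial_s+\beta/2$. By (\ref{eik}) and (\ref{ode}),
$$e^{-\ii\xi S}\Delta e^{\ii\xi S}=-\xi^2+2\ii\xi D+\Delta,\qquad e^{-\ii\xi s}Ae^{\ii\xi s}=\xi^2-2\ii\xi D_0+A .$$
Apply (\ref{heat}), extended bilinearly, to $f=e^{-\ii\xi s}\chi$ and $g=e^{\ii\xi s}\eta$, with $\chi,\eta\in C_c^\infty(U)$. Multiply by $e^{t\xi^2}$ and substitute $t=z/(2\ii\xi)$. The two exponents become
$$zD+O(1/\xi)\qquad\text{and}\qquad zD_0-\kappa z^2/8+O(1/\xi).$$
On each side, the coefficient of every power of $z$ is a polynomial in $1/\xi$. Letting $\xi\to\infty$ gives
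\begin{equation}\label{wkb}
E[\chi(S)\,e^{zD}\eta(S)]=e^{-\kappa z^2/8}\,(\chi,e^{zD_0}\eta).
\end{equation}
By locality, $\eta$ may be any smooth function on $U$.

From (\ref{ric}) we have $V\log J=\partial_z\log J-t_1$. Hence $W(z)=J(z)^{1/2}w(S+z)^{-1/2}$ satisfies $DW=\partial_zW$, that is, $W(z)=e^{zD}w^{-1/2}(S)$. Set
$$\Gamma_\chi(z,z')=E[\chi(S)W(z)W(z')].$$
Since $D_0w^{-1/2}=0$, equations (\ref{wkb}) and (\ref{ibp}) give
$$\Gamma_\chi(0,z')=e^{-\kappa z'^2/8}\int\chi\,ds,\qquad(\partial_z+\partial_{z'})\Gamma_\chi=-\Gamma_{\chi'} .$$
These relations determine all coefficients, by induction on the power of $z$. They are satisfied by $e^{-\kappa(z-z')^2/8}\int\chi\,ds$. As $W=w(S)^{-1/2}Z$, the lemma follows.
\end{proof}

In particular,
\begin{equation}\label{Zk}
E[Z_k^2\mid S]=(\kappa/4)^k(2k-1)!!\leq(\kappa/2)^kk! .
\end{equation}
By the Borel-Cantelli lemma, $Z$ is almost surely an entire function of order at most two. Its series also converges in conditional mean square at every complex point.

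\begin{lemma}\label{lem:w}
The density $w$ extends to an entire function of order at most two with only real zeros.
\end{lemma}

\begin{proof}
Condition on $S=s$, for almost any $s$, and let $\hat w_s$ be the Taylor series of $w(s+z)/w(s)$. For almost every sample, $\hat w_s=J/Z^2$. So $\hat w_s$ defines a non-random meromorphic function. Lemma \ref{lem:Z} gives $E[Z(z)^2\mid S=s]=1$ for each complex $z$, so $Z(z)\neq0$ with positive probability. Hence $\hat w_s$ has no poles and no non-real zeros. Being an entire quotient of functions of order at most two, it has order at most two.

It remains to show that $w$ is analytic on $U$. By (\ref{Zk}) there is a constant $C$, independent of $s$, such that $\sum_{k\geq1}|Z_k|/k!\leq C$ with positive probability. For such a sample, $|Z|\geq1/2$ on the disc $|z|\leq1/(2C+1)$. Moreover,
$$t_1=\beta(s)+2Z_1,\qquad t_2=-\beta'(s)+2Z_1^2-2Z_2 .$$
By (\ref{J}), $\hat w_s$ is bounded on this disc, locally uniformly in $s$. Cauchy's estimates for the derivatives of $w$ then hold for almost every $s$, and by continuity for all $s$. Thus $w$ is analytic.
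\end{proof}

Put $\zeta(z)=Z(z-S)$, $\hat\zeta=\zeta/\zeta(\ii)$ and $\Psi=w\hat\zeta^2$. These are well defined because $Z$ has only real zeros, and $J(z)=\Psi(S+z)/\Psi(S)$. We call the zeros $\alpha_j$ of $\Psi$, listed with multiplicity, the \emph{focal values}. By Hadamard's factorization,
\begin{equation}\label{focal}
t_k=\sum_j(S-\alpha_j)^{-k},\qquad k\geq3 .
\end{equation}

\begin{lemma}\label{lem:needle}
Given $\hat\zeta$, the variable $S$ has density proportional to $|\Psi|$ on $U$. Almost surely, no focal value lies in $U$.
\end{lemma}

\begin{proof}
The equation $DW=\partial_zW$ means that $VZ_k=Z_{k+1}-Z_1Z_k$. So the partial sums $\zeta_l(z)=\sum_{k\leq l}Z_k(z-S)^k/k!$ satisfy
$$V\zeta_l(z)=-Z_1\zeta_l(z)+Z_{l+1}(z-S)^l/l! .$$
By (\ref{Zk}), the last term tends to zero in $L^2$ on each event where $S$ is bounded.

Fix $z_1,\dots,z_k$ and $\phi\in C_c^\infty(\mathbb C^k)$. The function $\Phi(y_0,y)=|y_0|^2\phi(y/y_0)$, extended by zero, is $C^1$ and homogeneous of degree two. Equation (\ref{ibp}) needs only one derivative, so it applies to
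$$F=w(S)^{-1}\Phi\big(\zeta_l(\ii),\zeta_l(z_1),\dots,\zeta_l(z_k)\big).$$
By Euler's identity and $t_1-\beta(S)=2Z_1$, the terms containing $Z_1$ as a factor cancel. The gradient of $\Phi$ grows linearly, so letting $l\to\infty$ leaves
$$E\big[\chi'(S)\,w(S)^{-1}\,|\zeta(\ii)|^2\,\phi\big(\hat\zeta(z_1),\dots,\hat\zeta(z_k)\big)\big]=0 .$$
Hence the finite measure $E[|\zeta(\ii)|^2;\ \hat\zeta\in\cdot\mid S=s]$ equals a fixed measure $\Lambda_0$ for almost every $s$. Since $\zeta(S)=1$, we have $|\zeta(\ii)|^{-2}=|\hat\zeta(S)|^2$. The joint law of $(S,\hat\zeta)$ is therefore $w(s)|f(s)|^2\,ds\,\Lambda_0(df)$. This is the first claim.

If $\alpha_j\in U$, then $t_4\geq(S-\alpha_j)^{-4}$, while the conditional density vanishes only to finite order at $\alpha_j$. This is impossible, because $\chi(S)t_4$ has all moments for every $\chi\in C_c^\infty(U)$.
\end{proof}

\subsection{The marginal density and the basis}

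\begin{lemma}\label{lem:cases}
After a translation of $s$, and possibly a change of sign of $X$, one of the following holds, for some $\varsigma>0$.
\begin{itemize}
\item[(a)] $U=\R$, $w\propto e^{-s^2/2\varsigma^2}$, and $X$ is proportional to $S$.
\item[(b)] $U=(0,\infty)$, $w\propto s^me^{-s^2/2\varsigma^2}$ for an integer $m\geq0$, and $X$ is an affine function of $S^2$.
\end{itemize}
In both cases $X\in\D$, and the $e_k$ are the orthonormal polynomials of $\mu$.
\end{lemma}

\begin{proof}
\emph{The interval $U$ is unbounded.} Since $E[\partial_1e_j(S)\,\partial_1e_k(S)]=k\delta_{jk}$, the functions $e_k'/\sqrt k$, $k\ge1$, are orthonormal in $L^2(w)$. Bessel's inequality gives, for $s<s'$,
$$\sum_{k\geq1}\frac{(e_k(s')-e_k(s))^2}k\leq\int_s^{s'}\frac1w .$$
Integrating against $w(s)w(s')$, we get $\sum_k1/k\leq\int_UP(S<s)P(S>s)\,w(s)^{-1}ds$. If $U$ were bounded, the integrand would be bounded by Lemma \ref{lem:w}, a contradiction.

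If $U=\R$, then $w$ has no zeros, so it is Gaussian by Hadamard's theorem. Otherwise we may take $U=(0,\infty)$. Let $m\ge0$ be the order of $w$ at zero.

\emph{On the half-line, $\beta$ is odd.} By (\ref{ode}) and the Cauchy-Schwarz inequality, every $g\in D(A^\infty)$ is $O(s^{-m/2})$ at zero. If $Ag=O(s^{-\delta})$ with $0\le\delta\le m/2$, then (\ref{ode}) gives $g'=O(s^{1-\delta})$. After finitely many such steps, all these functions are bounded near zero. Further iteration gives the asymptotic expansion
$$g\sim\sum_{k\geq0}((-A)^kg)(0)\,\phi_k,\qquad\phi_0=1,\quad\phi_{k+1}(s)=\int_0^s\frac{1}{w(t)}\int_0^t\phi_k(v)w(v)\,dv\,dt .$$
By (\ref{ode}) it can be differentiated term by term. Each $\phi_k$ is analytic at zero, of exact order $2k$. So every non-zero expansion begins with an even power of $s$.

As $e_1$ is increasing and centered, $e_1(0)<0$. Let $h=\phi(e_1)$, where $\phi(u)=u-e_1(0)$ near the left end of $I$, $\phi$ is constant near the right end, and $\phi''\in C_c^\infty(I)$. Each derivative $\partial^\alpha\phi(X)$ equals $\phi'(X)\partial^\alpha X$ plus an element of $\D$. Since $h$ is bounded, Lemma \ref{lem:mom} shows that all its powers belong to $D(A^\infty)$.

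The expansion of $h$ begins with $s^2$. Subtracting multiples of powers of $h$ successively, we see that every expansion is a formal series in $h$. In particular, $h'^2=hAh-\frac12A(h^2)$ has an expansion $\Upsilon(h)$. Thus formally $h''=\Upsilon'(h)/2$, with $h(0)=h'(0)=0$. This problem has a unique formal solution, which is therefore even. It follows that $\beta=-(Ah+h'')/h'$ has an odd Laurent series.

The zeros of $w$ are then symmetric about the origin, and none is positive. Hadamard's theorem gives the form of $w$ in (b).

\emph{Identification of the basis.} Put $q=s$ in case (a), and $q=s^2-(m+1)\varsigma^2$ in case (b). Then $-q''-\beta q'=\lambda q$ for a constant $\lambda$. The Wronskian $w(e_kq'-e_k'q)$ has the integrable derivative $(k-\lambda)e_kqw$, so it has limits at both ends of $U$. At an infinite end the limit is zero, because the Wronskian is integrable. At the origin it is zero as well, because $we_k'\to0$, $q'=2s$, and $we_k$ is integrable.

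Hence $q$ is proportional to a single $e_k$. Both $q$ and $e_1$ are increasing, so $(q,e_1)>0$ and $k=1$. In particular $\mu$ has all moments, and $X\in\D$. In the original coordinate, $\sigma^2(u)$ is affine and $Au^k=ku^k-k(k-1)\sigma^2(u)u^{k-2}$. So $e_k$ is a polynomial of degree $k$.
\end{proof}

\section{Determination of all finite-dimensional distributions}\label{sec:full}

\subsection{Two criteria}

A random function $\tau(x_1,\dots,x_k)$ is \emph{equivariant} if applying a motion to the sample path has the same effect as applying it to the arguments.

\begin{lemma}\label{lem:const}
Let $\tau$ be equivariant, with $C^1$ paths. Suppose that its derivative in $x_j$ along $\epsilon_c$ vanishes almost surely, for each $j$, whenever $\epsilon_c$ is orthogonal to $x_1,\dots,x_k$. Then, almost surely, $\tau$ is unchanged by motions of its arguments. In particular, its values are $\I$-measurable.
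\end{lemma}

\begin{proof}
By invariance in law and continuity, the derivatives vanish at all configurations, in all directions orthogonal to the points. Take $x_j\in\R^N$ and $R\in O(N)$, and let $x_j'$ be $x_j$ with its coordinates shifted by $N$ places. Along the path $x_j(\theta)=\cos\theta\,Rx_j+\sin\theta\,x'_j$, every velocity is orthogonal to every point. So $\tau(Rx_1,\dots,Rx_k)=\tau(x'_1,\dots,x'_k)$, which does not depend on $R$. By homogeneity, the same holds for orthogonal maps about any center. These generate all motions.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $Y$ be an $\R^n$-valued invariant field on $\R^\infty$ with smooth paths, and with $Y,\partial_1Y\in L^2$. If all the variables $\langle\nabla Y_i(x),\nabla Y_j(y)\rangle$ are $\I$-measurable, then $Y$ is Gaussian conditionally on $\I$.
\end{lemma}

\begin{proof}
By Schoenberg's theorem, $E[Y_i(x)Y_i(y)]$ converges as $\|y\|\to\infty$. So $Y(y)$ has a weak limit in $L^2$, and this limit is $\I$-measurable. Let $F$ be a finite linear combination of the variables $Y_i(x)$, and let $\bar F$ be the weak limit of $T_zF$.

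Take a bounded $\I$-measurable $\Xi$, and put $\Phi=\Xi\phi(F)$, where $\phi$ has a bounded continuous derivative. Choose two fresh indices $a,b$. On the plane of $\epsilon_a,\epsilon_b$, the function $z\mapsto E[\Phi\,T_zF]$ is radial and $C^2$. Write it as $h(\|z\|)$. Its second derivative along $\epsilon_a$ at $r\epsilon_b$ is
$$\frac{h'(r)}r=-E[\partial_a\Phi\;\partial_aT_{r\epsilon_b}F]=-E\big[\Xi\,\phi'(F)\,\langle\nabla F,\nabla T_{r\epsilon_b}F\rangle\big].$$
Integrating in $r$,
$$E[\Xi\,\phi(F)(F-\bar F)]=\lim_{R\to\infty}E[\Xi\,\phi'(F)\,v_R],\qquad v_R=\int_0^R\langle\nabla F,\nabla T_{r\epsilon_b}F\rangle\,r\,dr .$$
By hypothesis $v_R$ is $\I$-measurable. The choice $\phi(t)=t$ shows that $E[\Xi v_R]\to E[\Xi v]$ for every $\Xi$, where $v=E[F(F-\bar F)\mid\I]$. Therefore
$$E[(F-\bar F)\phi(F)\mid\I]=v\,E[\phi'(F)\mid\I].$$
With $\phi(t)=e^{\ii\xi t}$, this is the differential equation of a Gaussian characteristic function.
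\end{proof}

\subsection{The Gaussian case}

\begin{proof}[Proof of Theorem \ref{th1} in case (a)]
By Lemma \ref{lem:needle} there are no focal values. By (\ref{focal}) and (\ref{spec}), the Hessian of $X$ annihilates every vector. By homogeneity, this holds at every point $x$.

Consider $\tau(x,y)=\langle\nabla X(x),\nabla X(y)\rangle$. It is equivariant and smooth in mean square, so it has a smooth version. For fresh $c$, its derivative in $x$ along $\epsilon_c$ is the $c$-th component of the Hessian at $x$ applied to $\nabla X(y)$, which is zero. By symmetry and Lemmas \ref{lem:const} and \ref{lem:stein}, $X$ is Gaussian given $\I$.

By (\ref{indep}), the conditional mean is zero and the conditional variance is one. Let $B(r)$ be the conditional correlation. Equation (\ref{LS}) for the first two Hermite polynomials gives $EB=\gamma$ and $EB^2=\gamma^2$. So $B=\gamma$, and $X$ is Gaussian.
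\end{proof}

\subsection{The Chi-Square case}

Assume case (b). Put $G=S^2/2\in\D$ and $\bv=\nabla G$. Let $M$ be the Hessian of $G$, and let $Q=M-M^2$. Differentiating $|\bv|^2=2G$ gives
\begin{equation}\label{MQ}
M\bv=\bv,\qquad S\,VM_{ab}=\Av_c\,\partial_cG\;\partial_a\partial_b\partial_cG=Q_{ab}.
\end{equation}
All focal values are non-positive. Let $n-1$ be the multiplicity of the focal value zero; for the moment $n$ is random. Since $M_{ab}=\partial_aS\,\partial_bS+SH_{ab}$, equations (\ref{ric}) and (\ref{focal}) give
\begin{equation}\label{trM}
\tr M^k=n+\sum_{\alpha_j<0}\Big(\frac S{S+|\alpha_j|}\Big)^k,\qquad k\geq3 .
\end{equation}

\begin{lemma}\label{lem:proj}
There are no negative focal values, and $M^2\bu=M\bu$ for every vector $\bu$. Moreover,
\begin{equation}\label{third}
\langle\bu,(\partial_cM)\bu'\rangle=0\qquad\text{whenever $c$ is fresh for $\bu$ and $\bu'$}.
\end{equation}
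\end{lemma}

\begin{proof}
In this proof, $\Xi$ denotes a variable with all moments finite, which may change from line to line. For a vector $\bu$, the variable $f=\langle\bu,Q\bu\rangle\in\D$ is non-negative, by (\ref{spec}) and (\ref{trM}). We use a local form of the inequality of Glaeser (1963). For $0<t\leq1$, positivity and Taylor's formula give
$$|\partial_cf|\leq f/t+t\sup_{|r|\leq1}|T_{r\epsilon_c}\partial_c^2f| .$$
The supremum has all moments, by Sobolev's inequality. Choose $t^2=f/(1+f)$, or let $t\to0$ if $f=0$, and average the square over $c$. This gives $|Vf|\leq|\nabla f|\leq\Xi\sqrt f$.

Work on the event that a negative focal value exists, and let $-\alpha$ be the one nearest to zero. By (\ref{spec}), the operator norms of $Q$ and $MQ$ are at most $S/\alpha$ and $S^2/\alpha^2$. By (\ref{MQ}),
$$S\,Vf=f-2\langle\bu,MQ\bu\rangle+2S\langle V\bu,Q\bu\rangle ,$$
where $|V\bu|^2\le\Av_c|\partial_c\bu|^2\in\D$. Hence $f\leq\Xi S\sqrt f+(1+\alpha^{-2})\,\Xi S^2$, and so
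$$\langle\bu,Q\bu\rangle\leq(1+\alpha^{-2})\,\Xi\,S^2 .$$

Apply this to the vectors $\bu^{bc}=\partial_b\partial_c\bv$. By (\ref{MQ}), $\Av_c(\partial_cG)\bu^{bc}$ is the $b$-th column of $Q$. The Cauchy-Schwarz inequality for the non-negative form $Q$ gives
$$\tr Q^3\leq S^2\Av_{b,c}\langle\bu^{bc},Q\bu^{bc}\rangle\leq(1+\alpha^{-2})\,\Xi\,S^4 .$$
On the other hand, (\ref{trM}) gives $\tr Q^3\geq S^3\alpha^3/(S+\alpha)^6$. Since $\alpha$ is a function of $\hat\zeta$, it follows that $1/S$ has all conditional moments given $\hat\zeta$. This contradicts Lemma \ref{lem:needle}, because $\Psi$ has finite order at zero. So there are no negative focal values, and (\ref{spec}) gives $Q\bu=0$ for every $\bu$.

Differentiating $\langle\bu,Q\bu'\rangle=0$ now gives $\langle\bu,(\partial_cQ)\bu'\rangle=0$. Hence the symmetric trilinear form $\Theta(\bu,\bu',\bu'')=\Av_{a,b,c}u_au'_bu''_c\,\partial_a\partial_b\partial_cG$ satisfies
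$$\Theta(\bu,\bu',\bu'')=\Theta(M\bu,\bu',\bu'')+\Theta(\bu,M\bu',\bu'').$$
It therefore vanishes if two arguments are fixed by $M$, and also if two are annihilated by $M$. Every vector is a sum of one of each kind, and among three arguments two are of the same kind. So $\Theta=0$. Taking $u''_c=\langle\bu,(\partial_cM)\bu'\rangle$ gives $|\bu''|=0$, which is (\ref{third}).
\end{proof}

The next lemma constructs a vector-valued square root of $S^2$.

\begin{lemma}\label{lem:root}
The integer $n$ is $\I$-measurable. Conditionally on its value, and on an extension of the probability space, there is a smooth $\R^n$-valued field $Y$, jointly invariant with $X$, such that $\|Y(x)\|^2=S^2(x)$. It satisfies the hypotheses of Lemma \ref{lem:stein}, and $\langle\nabla Y_i,\nabla Y_j\rangle=\delta_{ij}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of subspaces.} Consider the smallest family of vectors that contains $\bv(x)$ and $\partial_b\bv(x)$, and is stable under $M(x)$, for all $b$ and all rational $x\in\R^\infty$. It is countable. For almost every sample, its Gram matrix defines a Hilbert space $\mathcal T$. By Lemma \ref{lem:proj}, $M(x)$ acts on $\mathcal T$ as an orthogonal projection $\Pi(x)$.

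The vectors $\bm^b(x)=M(x)\partial_b\bv(x)$ lie in the range of $\Pi(x)$. For fresh $b$ we have $\langle\bm^b(x),\bu\rangle=(M(x)^2\bu)_b=(M(x)\bu)_b$. Therefore
\begin{equation}\label{frame}
\Av_b\ \bm^b(x)\otimes\bm^b(y)=\Pi(x)\Pi(y),
\end{equation}
at first in the weak sense on the generating family. Also, $\Av_b|\bm^b(x)|^2=\tr M(x)^4=T_xn$. By Fatou's lemma, $\Pi(x)$ has finite rank. So (\ref{frame}) holds in a finite-dimensional space, and the rank equals $T_xn$.

For $k\geq2$ it follows that
$$\tr\big[\Pi(x_1)\cdots\Pi(x_k)\big]=\Av_b\big\langle\bm^b(x_k),M(x_1)\cdots M(x_{k-1})\bm^b(x_k)\big\rangle .$$
The right side is an equivariant function with a smooth version. By (\ref{third}), its derivative in $x_1$ along a fresh direction vanishes. By cyclicity, the same holds for every $x_j$. Lemma \ref{lem:const} shows that all these traces are unchanged by motions. In particular, $T_xn=n$ is $\I$-measurable.

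The maps $x\mapsto\bv(x)$ and $x\mapsto\Pi(x)$ have smooth Gram kernels, in $\mathcal T$ and in the Hilbert-Schmidt class respectively. They therefore extend to smooth maps on each $\R^N$.

\emph{Step 2: parallel frames.} The ranges of the $\Pi(x)$ form a vector bundle of rank $n$, with covariant derivatives $\Pi\partial_a$. Its curvature at $x$ is
$$R_{ab}=\Pi\,[\partial_a\Pi,\partial_b\Pi]\,\Pi .$$
The Hilbert-Schmidt products of the $R_{ab}$ are derivatives of the traces in Step 1. Using sign changes and permutations of coordinates centered at $x$, we see that the $R_{ab}$, $a<b$, are orthogonal and have equal norms. There are infinitely many of them, in a space of dimension $n^2$. Hence they vanish, and the bundle is flat.

There is thus a smooth family of isometries $\iota(x)$ from $\R^n$ onto the range of $\Pi(x)$, with $\iota^*\partial_a\iota=0$ for all $a$. It is unique up to a constant element of $O(n)$. Put $K(x,y)=\iota(x)^*\iota(y)$.

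The parallel transport $\iota(x)\iota(x')^*$ is the limit of products of projections along fine subdivisions of the segment from $x'$ to $x$. Hence
$$\tr\big[K(x,y)K(x',y')^T\big]=\tr\big[\iota(x')\iota(x)^*\,\iota(y)\iota(y')^*\big]$$
is unchanged by motions of the four points. Take infinitely many orthonormal directions perpendicular to $x-y$. As above, the derivatives of $K$ in $x$ along these directions are orthogonal matrices of equal norm, for the trace inner product, so they vanish. The same holds in $y$. Thus $K$ does not change when either point moves on a sphere centered at the other. Such moves connect any two pairs at the same distance, so $K(x,y)$ depends only on $\|x-y\|$.

\emph{Step 3: the field $Y$.} Choose $\iota$ uniformly at random among the parallel frames, and set $Y(x)=\iota(x)^*\bv(x)$. By (\ref{MQ}), $\|Y\|^2=|\bv|^2=S^2$. The kernel
$$Y(x)\cdot Y(y)=\langle\bv(x),\iota(x)\iota(y)^*\bv(y)\rangle$$
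is a limit of variables $\langle\bv(x),M(x_1)\cdots M(x_k)\bv(y)\rangle$ along subdivisions of the segment. It is therefore a measurable equivariant function of $X$. Given $X$, the law of $Y$ is the unique $O(n)$-invariant law with this kernel. So $(X,Y)$ is invariant.

Since the frame is parallel, $\partial_bY=\iota^*\partial_b\bv=\iota^*\bm^b$, which is square integrable. By (\ref{frame}),
$$\langle\nabla Y_i(x),\nabla Y_j(y)\rangle=K_{ij}(x,y)$$
for rational $x,y$, and by continuity in probability for all $x,y$. This equivariant function depends only on $\|x-y\|$, so its values are $\I$-measurable. Finally, $K(x,x)$ is the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} in case (b)]
By Lemmas \ref{lem:root} and \ref{lem:stein}, $Y$ is Gaussian given $\I$. Let $c_1,\dots,c_n$ be the eigenvalues of the conditional covariance of $Y(0)$. They are positive, because no non-zero linear combination of the $Y_i$ is constant in $x$. Let $\bar Y_i$ be the conditional means in an eigenbasis.

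By (\ref{indep}) and Lemma \ref{lem:cases}, the conditional law of $\|Y(0)\|^2$ is that of $\varsigma^2\chi^2_{m+1}$. Equating the logarithmic derivatives of the Laplace transforms,
$$\sum_{i=1}^n\left[\frac{c_i}{1+2\theta c_i}+\frac{\bar Y_i^2}{(1+2\theta c_i)^2}\right]=\frac{(m+1)\varsigma^2}{1+2\theta\varsigma^2}.$$
Comparing poles gives $\bar Y=0$, $c_i=\varsigma^2$ and $n=m+1$. Divide $Y$ by $\varsigma$.

Fix $r>0$, and let $B$ be the conditional cross-covariance matrix at distance $r$. It is symmetric, by invariance. It is positive semidefinite, because $\R^\infty$ contains infinitely many points at mutual distance $r$. Let $b_i\geq0$ be its eigenvalues, and use an eigenbasis of $B$. With $\mathcal H_k$ denoting the Hermite polynomials, $e_1(X)$ is proportional to $\sum_i\mathcal H_2(Y_i)$, and $e_2(X)$ to
$$\|Y\|^4-2(n+2)\|Y\|^2+n(n+2)=\sum_i\mathcal H_4(Y_i)+2\sum_{i<j}\mathcal H_2(Y_i)\mathcal H_2(Y_j).$$
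So (\ref{LS}) gives $\gamma=E[n^{-1}\sum_ib_i^2]$ and
$$\gamma^2=E\,\frac{2\sum_ib_i^4+(\sum_ib_i^2)^2}{n(n+2)}\geq E\Big(\frac1n\sum_ib_i^2\Big)^2\geq\gamma^2 .$$
Equality forces $b_i^2=\gamma(r)$ almost surely, for every $i$. Thus $B$ is $\sqrt{\gamma(r)}$ times the identity. The conditional law of $Y$ is therefore non-random, and its components are independent Gaussian fields on $\R^\infty$ with covariance $\sqrt\gamma$. Since $X$ is a standardized affine function of $\|Y\|^2$, the proof is complete.
\end{proof}

\section{Realizability and examples}\label{sec:real}

We return to fields specified only through their bivariate distributions. Let $p$ be a density with zero mean and unit variance. Call the model $(p,\{e_k\},\gamma)$ \emph{realizable in $\R^N$} if some field on $\R^N$ has marginal density $p$ and correlation function $\gamma$, and satisfies (\ref{LS}). No invariance of its higher-order distributions is required.

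\begin{theorem}\label{th2}
Let $\gamma$ satisfy Assumption I. The model $(p,\{e_k\},\gamma)$ is realizable in every dimension if and only if the $e_k$ are the orthonormal polynomials of $p$, up to sign, and one of the following holds:
\begin{itemize}
\item[(i)] $p$ is the standard normal density, and $\gamma\in\Phi_\infty$;
\item[(ii)] $p$ is the density of $\pm(\chi_n^2-n)/\sqrt{2n}$ for an integer $n\ge1$, and $\gamma=B^2$ with $B\in\Phi_\infty$.
\end{itemize}
Moreover, let $X_N$ be any invariant realizations of such a model in $\R^N$. As $N\to\infty$, their restrictions to a fixed $\R^d$ converge, in finite-dimensional distributions, to the corresponding field of Theorem \ref{th1}.
\end{theorem}

\begin{proof}
The Gaussian and Chi-Square fields realize (i) and (ii), by the Mehler and Hille-Hardy formulas (see Leonenko et al., 2017).

Conversely, the laws of the realizations in $\R^N$ form a non-empty convex set. It is compact for finite-dimensional convergence, and stable under motions. By the Markov-Kakutani theorem, it contains a translation-invariant law. That field is mean-square continuous, so its law can be averaged over $O(N)$. This gives an invariant realization.

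As in subsection \ref{sub:class}, every limit point of invariant realizations, as $N\to\infty$, is an invariant realization on $\R^\infty$. Theorem \ref{th1} and Lemma \ref{lem:cases} apply to it, which proves necessity. The law of the limit point is determined by $p$ and $\gamma$, which proves the convergence.
\end{proof}

\begin{remark}
For the Cauchy correlation $\gamma(r)=(1+r^2)^{-\varrho/2}$, $\varrho>0$, both (i) and (ii) occur, with every $n$. In contrast, consider $\gamma(r)=(1-e^{-r^2})/r^2$, which belongs to $\Phi_\infty$ and is LRD for $d\geq3$. Its mixing measure has compact support. If $\sqrt\gamma$ belonged to $\Phi_\infty$, then $(1-e^{-t})/t$ would be the square of an entire function, whereas its zeros are simple. So the Gaussian field is the only dimension-free Lancaster-Sarmanov field with this correlation.
\end{remark}

\begin{remark}
Assumption II cannot be omitted from Theorem \ref{th1}. Let $F$ be the complex Gaussian entire function with covariance $e^{z\bar z'}$ (see Hough et al., 2009). The field $X(z)=|F(z)|^2e^{-|z|^2}-1$ is invariant on $\R^2$. Its bivariate distributions are those of the Chi-Square field with $n=2$ and $\gamma(r)=e^{-r^2}$. At the vertices of a triangle with sides $r_1,r_2,r_3$ and area $\mathcal A$, Wick's formula gives
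$$E[X(z_1)X(z_2)X(z_3)]=2\sqrt{\gamma(r_1)\gamma(r_2)\gamma(r_3)}\,\cos(2\mathcal A).$$
For the Chi-Square field the cosine is absent, so the two laws differ.
\end{remark}

\section{Conclusion}\label{sec:concl}

Among dimension-free fields with a smooth correlation function vanishing at infinity, the Lancaster-Sarmanov class consists exactly of the Gaussian and Chi-Square fields. A standardized member is described by $\gamma$ and, in the second case, by an integer and a sign. Every characteristic of a field subordinated to it is therefore that of the corresponding Gaussian or Chi-Square model. This includes the mutual information between arbitrary sets of locations and the distributions of Minkowski functionals. In particular, the limit theorems known for these two models apply under their usual conditions on $\gamma$.

Two questions remain open. The proof uses derivatives of all orders, so it does not cover rough correlation functions such as $(1+r^\delta)^{-\varrho/\delta}$ with $\delta<2$. Also, Theorem \ref{th2} shows that, under Assumption I, every other bivariate model ceases to be realizable beyond some finite dimension, but it gives no bound on that dimension.

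\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Angulo, J.M., Ruiz-Medina, M.D. (2022). Macroscale structural complexity analysis of subordinated spatiotemporal random fields. arXiv:2212.12209.
\item Berman, S.M. (1984). Sojourns of vector Gaussian processes inside and outside spheres. \emph{Z. Wahrsch. Verw. Gebiete} 66, 529--542.
\item Emery, X., Lantu\'ejoul, C. (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 203--210.
\item Hough, J.B., Krishnapur, M., Peres, Y., Vir\'ag, B. (2009). \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society.
\item Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.
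\item Klartag, B. (2017). Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249.
\item Lancaster, H.O. (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29, 719--736.
\item Leonenko, N.N. (1999). \emph{Limit Theorems for Random Fields with Singular Spectrum}. Kluwer.
\item Leonenko, N.N., Ruiz-Medina, M.D., Taqqu, M.S. (2017). Non-central limit theorems for random fields subordinated to gamma-correlated random fields. \emph{Bernoulli} 23, 3469--3507.
\item L\'evy, P. (1951). \emph{Probl\`emes concrets d'analyse fonctionnelle}. Gauthier-Villars.
\item Matheron, G. (1989). The internal consistency of models in geostatistics. In: \emph{Geostatistics}, Vol.~1, Kluwer, 21--38.
\item Mazet, O. (1997). Classification des semi-groupes de diffusion sur $\R$ associ\'es \`a une famille de polyn\^omes orthogonaux. \emph{S\'eminaire de Probabilit\'es} XXXI, 40--53.
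\item Newman, M. (2026a). Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654.
\item Newman, M. (2026b). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
\item Nourdin, I., Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Sarmanov, O.V. (1963). Investigation of stationary Markov processes by the method of eigenfunction expansion. \emph{Selected Transl. Math. Statist. Probab.} 4, 245--269.
\item Schoenberg, I.J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.
\item Segre, B. (1938). Famiglie di ipersuperficie isoparametriche negli spazi euclidei ad un qualunque numero di dimensioni. \emph{Atti Accad. Naz. Lincei Rend.} 27, 203--207.
\end{list}

\end{document}
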